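# Approximate Lifting by Reparametrization: Tight Doubly Exponential Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting by reparametrization replaces a pairwise Markov random field (MRF) by a smaller ordinary MRF with rescaled weights and the same MAP-LP optimum. It relies on exact symmetries, which evidence tends to destroy. We determine how far it can be pushed once an error is allowed. We consider MRFs built from $m$ weighted formulas over a fixed label set, and reduced models that use the same formulas with nonnegative multiplicities, chosen once for all weights. For weights in $[-1,1]$ and error $\varepsilon$ per factor, every MRF has such a model with $(2m)^{2^{O(1/\varepsilon)}}$ variables, whatever its size and evidence. The double exponential is necessary. There are bounded-degree Ising models with $O(1/\varepsilon)$ formulas for which every such model has $2^{2^{\Omega(1/\varepsilon)}}$ variables, even if it need not be a quotient and only has to reproduce the optimal value. Modified message passing estimates the same values from a structure of size $2^{O(1/\varepsilon)}$. If the error is instead measured against the total absolute weight, the worst-case model size is $2^{m^{\Theta(1/\varepsilon)}}$, provided $m$ exceeds a constant multiple of $1/\varepsilon^2$.

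## 1 INTRODUCTION

Relational languages describe large graphical models by a few weighted formulas. Lifted inference tries to make the cost of inference reflect this short description. For linear programming relaxations of MAP inference (MAP-LPs), it does so by merging variables that symmetries or color-passing show to be interchangeable [1, 6]. Mladenov, Globerson and Kersting [12] showed that no special solver is needed for the result. They turn the lifted problem into an ordinary MRF of at most twice its size, whose weights are fixed multiples of the original ones. Any message passing (MP) solver for MAP-LPs can then be run on it.

Given evidence, however, the lifted problem may be as large as the ground one. The experiments in [12] therefore also use low-rank approximations of the evidence [19]. This suggests two questions. How small can a reparametrized model be if we tolerate an error? And does avoiding modified MP still cost only a constant factor?

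Existing work does not settle them. Approximate lifting by stopping color-passing early, or by refining a coarse partition, is well established [18, 7], and nearly symmetric potentials have been treated as well [11]. Closest to us, Kayali and Suciu [9] approximate LPs and flows by quasi-stable colorings. Their LP guarantee has constants that depend on the instance, and it does not bound the number of colors. Weak regularity [5] gives reduced models of bounded size for dense graphs, and the matching lower bound [2] concerns partitions. Folding [17] shrinks a constraint problem using a solution for one given weight vector. Mimicking networks preserve cuts while the terminal assignment varies and capacities stay fixed. The classical bounds for that problem are doubly exponential from above [8] and singly exponential from below [10].

We make three contributions, all for reduced models that serve every choice of formula weights. **(1)** Every pairwise MRF has an approximate reparametrization whose size depends only on the error and the numbers of formulas and labels. **(2)** For two error measures, and in the ranges stated in Thm. 4, our size bounds are optimal up to the constant in the top exponent. This is the main result. It applies to every model built from the same formulas, whether it arises from merging variables, changing the evidence, shrinking the domain, or in any other way. **(3)** For estimating the optimal value, modified MP can be exponentially more compact than any reparametrization.

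The upper bound combines known tools: degree reduction by expanders [15], a first-order method [14], and early stopping of color-passing [18]. That such LPs can be approximated locally at bounded degree is due to Yoshida [20]. The lower bound uses the weights to interrogate an unknown model, and forces its variables to carry exponentially many words of a locally testable code. Certifying size through a code test is in the spirit of the quantum low-degree test [13].

Section 2 fixes notation and recalls the tools. Section 3 states the main theorem and constructs the small models. Section 4 proves the lower bound.

## 2 BACKGROUND

**Models with Tied Weights.** Fix a number $q\ge2$ of labels. Constants may depend on $q$. A *template* is a list of formulas $\phi_1,\dots,\phi_m$, each a unary or pairwise table with entries in $[0,1]$. A *model* over the template has variables $V$ and factors $F$. Each factor $f$ has a formula $c(f)$, an ordered scope, and a multiplicity $\lambda_f\ge0$. For weights $\theta\in\mathbb R^m$, the MAP-LP value of a model $I$ is

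$$\mathrm{val}_I(\theta)=\max_\mu\ \sum_{f\in F}\lambda_f\,\theta_{c(f)}\langle\phi_{c(f)},\mu_f\rangle .$$

Here $\mu_v$ and $\mu_f$ are probability vectors, and the marginal $\mu_f|_v$ must equal $\mu_v$ for each $v$ in the scope of $f$.

A model is *ground* if all multiplicities are 1 and no scope repeats a variable. Evidence determines which factors are present, and we allow any pattern. A model is *simple* if its pairwise factors form a graph without loops or parallel edges. Simple models are the ordinary MRFs that off-the-shelf solvers accept.

**Expanders.** There is a constant $d_0$ with the following property. For every $n$, some loopless multigraph on $n$ vertices has degrees at most $d_0$ and at least $\min(|S|,n-|S|)$ edges leaving each set $S$. (Take constant-degree expanders as in [3] and repeat edges.) For probability vectors $x_1,\dots,x_n$ on its vertices,

$$\frac1n\sum_{i,j}\mathrm{TV}(x_i,x_j)\le\sum_{\text{edges }ij}\|x_i-x_j\|_1, \tag{1}$$

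where $\mathrm{TV}$ is half the $\ell_1$ distance. This follows by applying the expansion bound to the level sets of each coordinate and integrating.

**The Extragradient Method.** Let $L(z,y)=\langle g,z\rangle-\langle y,Rz\rangle$ on a product $Z\times Y$ of compact convex subsets of Euclidean spaces, with $\|R\|\le M$. One iteration takes a projected gradient step, ascending in $z$ and descending in $y$, to a trial point. It then repeats the step from the old point using the gradient at the trial point.

**Theorem 1** (Nemirovski [14]). *With step size $1/(2M)$, the average $\bar z$ of the first $t$ trial points satisfies*
$$\min_yL(\bar z,y)\ge\max_z\min_yL(z,y)-M\,\mathrm{diam}(Z\times Y)^2/t .$$

**Locally Testable Codes.** We write $\mathrm{dist}$ for relative Hamming distance.

**Theorem 2** (Dinur, Evra, Livne, Lubotzky and Mozes [4]). *There are constants $\rho>0$ and $q_0$ such that, for every sufficiently large $N$, there is a binary linear code $\mathcal C$ of length $K\in[\rho N,N]$, dimension $k\ge\rho K$ and relative distance at least $\rho$, with the following test. There is a distribution on sets of at most $q_0$ coordinates such that, for every word $y$, the restriction of $y$ to the sampled set agrees with no codeword with probability at least $\rho\cdot\mathrm{dist}(y,\mathcal C)$.*

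This is Theorem 1.1 of [4]. The block lengths in that construction are a fixed multiple of $|\mathrm{PSL}_2(p^i)|$ for a fixed prime power $p$. Consecutive lengths thus have bounded ratio, which gives the statement for all large $N$.

## 3 APPROXIMATE LIFTING BY REPARAMETRIZATION

We first relax LP-equivalence and state our bounds. Then we construct the reduced models.

**Approximate equivalence of MRFs.** In [12], the reduced graph depends only on which weights are tied, and each reduced weight is a fixed multiple of a ground weight. We keep these two features and ask only for approximately equal values.

**Definition 3.** *Let $I$ be a ground model with factors $F$, and let $J$ be a model over the same template. We call $J$ **$\varepsilon$-equivalent** to $I$ if*
$$|\mathrm{val}_I(\theta)-\mathrm{val}_J(\theta)|\le\varepsilon\,|F|\,\|\theta\|_\infty\qquad\text{for all }\theta .$$
*We call it **strongly $\varepsilon$-equivalent** if this holds with right-hand side $\varepsilon\sum_{f\in F}|\theta_{c(f)}|$.*

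It matters that one $J$ serves all $\theta$. For a single $\theta$, one could solve the ground problem and group variables by their rounded beliefs.

Let $s(m,\varepsilon)$ be the least $s$ such that every simple ground model with $m$ formulas has a simple $\varepsilon$-equivalent model with at most $s$ variables. Define $s^*(m,\varepsilon)$ likewise for strong equivalence.

**Theorem 4.** *There are constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$:*

**(a)** *$s(m,\varepsilon)\le(2m)^{2^{C/\varepsilon}}$ for all $m$, and $s(m,\varepsilon)\ge2^{2^{c/\varepsilon}}$ for $m\ge C/\varepsilon$.*

**(b)** *$s^*(m,\varepsilon)\le2^{(2m)^{C/\varepsilon}}$ for all $m$, and $s^*(m,\varepsilon)\ge2^{m^{c/\varepsilon}}$ for $m\ge C/\varepsilon^2$.*

Hence $\log\log s=\Theta(1/\varepsilon)$ for $C/\varepsilon\le m\le2^{2^{1/\varepsilon}}$, and $\log\log s^*=\Theta(\varepsilon^{-1}\log m)$ for $m\ge C/\varepsilon^2$.

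**Reducing the degree.** Let $I$ be a ground model, not necessarily simple. We discard variables that occur in no factor. An *incidence* of $v$ is a pair $(f,v)$ with $v$ in the scope of $f$. Partition the incidences of each variable into nonempty *blocks* of size at most $d$. The partition will be chosen later, independently of $\theta$.

Form a network $H$ whose nodes are the factors and the blocks. Each incidence $(f,v)$ gives a link from $f$ to the block containing it. The blocks of each variable are also linked by an expander, with edges oriented arbitrarily. Factor nodes are labeled by their formulas, and links by their argument position or orientation.

For $w\in\mathbb R_{>0}^m$ and a block $P$, put $w(P)=\sum_{(f,v)\in P}w_{c(f)}$. Call $w$ *admissible* for $\theta$ if $w_c\ge|\theta_c|$ for all $c$, and $w(P)\le2w(P')$ whenever $P,P'$ are blocks of the same variable. Let $W=\sum_fw_{c(f)}$.

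Let $z$ assign a probability vector to each node, over labels for a block and over labelings of the scope for a factor. Each link $e$ has a residual and a weight:

- for an incidence $(f,v)\in P$, we set $(Rz)_e=z_f|_v-z_P$ and $\kappa_e=w_{c(f)}$;
- for an expander edge $PP'$, we set $(Rz)_e=z_P-z_{P'}$ and $\kappa_e=w(P)+w(P')$.

Consider the penalized objective

$$\Psi(z)=\sum_f\theta_{c(f)}\langle\phi_{c(f)},z_f\rangle-\sum_e\kappa_e\|(Rz)_e\|_1 .$$

For variable beliefs $x=(x_v)$, let $G(x)$ be the best MAP-LP objective of $I$ subject to $\mu_v=x_v$ for all $v$.

**Lemma 5.** *Let $w$ be admissible. For each $v$ independently, choose a uniformly random block $P$ of $v$ and put $x_v=z_P$. Then $\mathbb E\,G(x)\ge\Psi(z)$. Moreover, $\max_z\Psi(z)=\mathrm{val}_I(\theta)$.*

*Proof.* One marginal of a joint distribution can be moved by $\eta$ in total variation, keeping the other marginal, while moving the joint distribution by at most $\eta$. Since tables have entries in $[0,1]$,

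$$G(x)\ge\sum_f\theta_{c(f)}\langle\phi_{c(f)},z_f\rangle-\sum_{(f,v)}w_{c(f)}\mathrm{TV}(z_f|_v,x_v).$$

For $(f,v)\in P$, bound the last distance by $\mathrm{TV}(z_f|_v,z_P)+\mathrm{TV}(z_P,x_v)$. The incidence penalties cover the first terms. At a variable with $n$ blocks, the second terms have expected weighted sum $\frac1n\sum_{P,P'}w(P)\mathrm{TV}(z_P,z_{P'})$. Every expander link of this variable has weight at least $\max_Pw(P)$, so by (1) the expander penalties cover this sum.

It follows that $\Psi(z)\le\mathrm{val}_I(\theta)$. Copying an optimal MAP-LP solution to the nodes gives equality. □

The *type* of a node at depth $h$ is its labeled computation tree of depth $h$ in $H$. Equivalently, it is the node's color after $h$ rounds of color-passing.

**Lemma 6.** *For every $t$ there is $h=O(t)$ with the following property. For every $\theta$ and admissible $w$, there is $\bar z$ with $\Psi(\bar z)\ge\mathrm{val}_I(\theta)-O(W/t)$ such that $\bar z_a$ depends only on $\theta$, $w$ and the type of the node $a$ at depth $h$.*

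*Proof.* Let $\kappa_a$ be the total weight of the links at $a$. Use the Euclidean norms $\|z\|^2=\sum_a\kappa_a\|z_a\|_2^2$ and $\|y\|^2=\sum_e\kappa_e\|y_e\|_2^2$, where $y_e\in[-1,1]^q$. The penalty in $\Psi$ is then $\max_y\langle y,Rz\rangle$.

A link $e=aa'$ satisfies $\|(Rz)_e\|_2^2\le2q(\|z_a\|_2^2+\|z_{a'}\|_2^2)$, so $\|R\|\le\sqrt{2q}$. The total link weight is at most $2(1+d_0)W$, so the squared diameter of the domain is $O(W)$. Thm. 1 and Lemma 5 give the error bound.

Start the method with uniform $z_a$ and $y=0$. Projections act separately on each node and link. The gradient at a node uses only its formula and its links, and the gradient at a link uses only its two ends. The weight of a link is determined by the formulas within distance one of its ends. By induction, $t$ iterations depend only on computation trees of depth $O(t)$. □

**Finding equivalent MRFs.** Alg. 1 keeps a few representatives of each type. As in [12], the copies serve to make the output simple.

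> **Algorithm 1: Approximate reparametrization**
>
> **Input:** a ground model $I$, its blocks, and a depth $h$. **Output:** a simple model $J$.
>
> **Step (A).** Run $h$ rounds of color-passing on $H$. Let $p_v(\sigma)$ be the fraction of the blocks of $v$ that have type $\sigma$.
>
> **Step (B).** For each block type $\sigma$, create variables $\sigma^i$ for $i\in\mathbb Z_{2m+1}$.
>
> **Step (C).** For each pairwise factor of $I$, with formula $c$ and scope $(u,v)$, and for all $\sigma,\tau,i$, add $p_u(\sigma)p_v(\tau)/(2m+1)$ to the multiplicity of formula $c$ on $(\sigma^i,\tau^{i+c})$. For each unary factor on $v$, and for all $\sigma,i$, add $p_v(\sigma)/(2m+1)$ to the multiplicity of its formula on $\sigma^i$.

The residues $\pm1,\dots,\pm m$ are distinct and nonzero modulo $2m+1$. Hence $J$ has no loops or parallel edges.

**Theorem 7** (Soundness). *Let $h$ be as in Lemma 6. For every $\theta$ and admissible $w$,*
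$$\mathrm{val}_I(\theta)-O(W/t)\le\mathrm{val}_J(\theta)\le\mathrm{val}_I(\theta).$$
*Moreover, a fixed linear map sends feasible beliefs of $J$ to feasible beliefs of $I$ with the same objective.*

*Proof.* Given feasible beliefs $\mu'$ of $J$, put $\mu_v=\sum_{\sigma,i}p_v(\sigma)\mu'_{\sigma^i}/(2m+1)$. The multiplicities contributed by a ground factor $f$ sum to 1. Let $\mu_f$ be the corresponding average of factor beliefs of $J$. Its marginals are the $\mu_v$, and the objective is unchanged. This proves the last claim and the upper inequality.

Conversely, give each $\sigma^i$ the value that $\bar z$ takes on blocks of type $\sigma$, and choose the factor beliefs optimally. By Step (C), the objective is exactly the expectation $\mathbb E\,G(x)$ of Lemma 5. It is therefore at least $\Psi(\bar z)$, and Lemma 6 applies. □

*Proof of the upper bounds in Thm. 4.* Take $t=O(1/\varepsilon)$ with a sufficiently large constant. The network has degrees at most $D=d+d_0$, so a computation tree has at most $D^{h+1}$ nodes. Listing the degree, label and parent link of each node bounds the number of types by

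$$\big(5(D+1)(m+1)\big)^{D^{h+1}}. \tag{2}$$

The model $J$ has $2m+1$ variables per block type. We may assume $\theta\ne0$.

For (a), use blocks of size 1 and $w_c=\|\theta\|_\infty$. Then $W=|F|\|\theta\|_\infty$, and Thm. 7 and (2) give the claim.

For (b), discard unused formulas, and let $N_c$ be the number of factors with formula $c$. Take a common multiple $N$ of the $N_c$. Repeat each factor with formula $c$ exactly $N/N_c$ times, and replace $\theta_c$ by $\theta_cN_c/N$. This preserves the value and the total absolute weight, and the rescaling can be absorbed into the multiplicities of $J$. So we may assume that every formula has $N$ factors.

Sort the incidences of each $v$ by formula and deal them cyclically into $\max(1,\lfloor\deg(v)/4m\rfloor)$ blocks. These have size at most $8m$. By homogeneity assume $\sum_c|\theta_c|=1$, and put $w_c=|\theta_c|+1/m$. Two blocks of $v$ differ by at most one incidence per formula, so their weights differ by at most $\sum_cw_c=2$. If $v$ has several blocks, each has at least $4m$ incidences and thus weight at least 4. Hence $w$ is admissible. Since $W=2N=2\sum_f|\theta_{c(f)}|$, Thm. 7 and (2) give the claim. □

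**Comparison with modified MP.** A solver that may be modified does not need the computation trees to fit together into a model. It can sample them, following Parnas and Ron [16].

**Proposition 8.** *For every ground model $I$ and $0<\varepsilon\le1/2$, there is a list of labeled trees with $m\,2^{O(1/\varepsilon)}$ nodes in total from which, for every $\theta$, $O(1/\varepsilon)$ rounds of MP estimate $\mathrm{val}_I(\theta)$ within $\varepsilon|F|\|\theta\|_\infty$.*

*Proof.* By homogeneity it suffices to achieve error $\varepsilon|F|$ for $\theta\in[-1,1]^m$. Use blocks of size 1 and $w\equiv1$. By Lemmas 5 and 6, for suitable $t=O(1/\varepsilon)$ the number $\Psi(\bar z)$ is within $\varepsilon|F|/3$ of the value.

Split each link penalty between the two ends of the link. Then $\Psi(\bar z)$ is a sum of at most $3|F|$ node terms, each of size $O(1)$. Each term is computed by running the iteration of Lemma 6 on the node's tree of depth $h+1$. Sample $O(m\varepsilon^{-2}\log(1/\varepsilon))$ nodes. By Hoeffding's inequality and a union bound, some sample, once rescaled, estimates the sum within $\varepsilon|F|/3$ at all points of a grid of spacing $\varepsilon/3$. Rounding $\theta$ to the grid changes the value by at most $\varepsilon|F|/3$. □

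## 4 THE LOWER BOUND

We construct a model in which $T$ layers of weights can address $\Delta^T$ bits. We then show that any model with similar values assigns a codeword to each of its variables, and that these codewords have large entropy.

**The hard model.** Let $\Delta\ge2$ and $T\ge1$ be integers with $\Delta^T$ sufficiently large, and let $\Lambda=\mathbb Z_\Delta^T$. Take the code of Thm. 2 for $N=\Delta^T$. Index its $k$ message bits by a set $\Lambda_0\subseteq\Lambda$ and its $K$ code bits by a set $\Lambda_1\subseteq\Lambda$. Let $\mathrm{Enc}:\mathbb F_2^\Lambda\to\mathbb F_2^\Lambda$ be the linear map that encodes the bits in $\Lambda_0$ and pads with zeros.

The set of *states* is $\Omega=\mathbb F_2^\Lambda\times\mathbb F_2^\Lambda\times\mathbb Z_\Delta$. We call the three components $r$, $\xi$ and the counter. A *literal* is a function on $\Omega$ of the form

$$\ell_{j,b,a}=r_j+b\,\mathrm{Enc}(\xi)_j+a,\qquad j\in\Lambda_1,\quad a,b\in\mathbb F_2 .$$

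Every literal equals 1 on exactly half of $\Omega$, and its negation is a literal. Also,

$$\ell_{j,0,0}+\ell_{j,1,0}=\mathrm{Enc}(\xi)_j. \tag{3}$$

A *layer* is a set of binary variables indexed by $\Omega$. A *track* is a sequence of layers. Each step between consecutive layers has a menu of at most $\Delta$ permutations of $\Omega$. Every menu entry $\pi$ has its own formula, with table $x\wedge\neg y$. For each state $\omega$, this formula has a factor, called an *arc*, from $\omega$ to $\pi(\omega)$ in the next layer. Below we describe how the entries act on $r$ and $\xi$. In addition, the $i$-th entry of each menu adds $i$ to the counter, which rules out parallel arcs. A *setting* of a track activates one entry per step.

The model $I$ has two special layers, the *ports* $A$ and $B$. Each port has its own unary formula with table $x$, applied to all its variables. There are two kinds of tracks, and tracks are disjoint outside the ports.

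*Reading tracks.* At each port start $Q=2q_0$ reading tracks with $T+2$ steps. The first step either keeps $r$ or adds $\mathrm{Enc}(\xi)$ to it. Each of the next $T$ steps translates the indices of $r$ along one axis of $\Lambda$, by any amount. The last step either keeps $r$ or flips $r_0$. For every literal $\ell$, we fix a setting that carries each state $\omega$ to a state with $r_0=\ell(\omega)$, and say that it *reads* $\ell$. Each reading track has its own unary formula with table $x$, applied to the *marked* variables of its last layer, namely those with $r_0=0$.

*The transfer track.* One track, numbered 0, leads from $A$ to $B$. It has $T$ steps translating the indices of $\xi$, one step flipping $\xi_0$, and $T$ further translation steps. For each $i\in\Lambda_0$, we fix a setting whose overall permutation $U_i$ keeps $r$ and adds the unit vector $e_i$ to $\xi$. Then

$$\ell_{j,b,a}\circ U_i=\ell_{j,\,b,\,a+b\,\mathrm{Enc}(e_i)_j}. \tag{4}$$

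Thus $I$ is a simple ground Ising model with degrees $O(\Delta)$. It has $O(\Delta T)$ formulas, each with at most $|\Omega|$ factors.

Call $\theta\in[-1,1]^m$ a *test* if its arc weights are nonpositive and at most one of them per step is nonzero. For a test, $\sum_f|\theta_{c(f)}|=O(T)|\Omega|$.

**Theorem 9** (Minimality). *There is an absolute constant $\delta>0$ with the following property. Let $J$ be any model over the template of $I$, possibly with loops and parallel edges. If $|\mathrm{val}_I(\theta)-\mathrm{val}_J(\theta)|\le\delta|\Omega|$ for all tests $\theta$, then $J$ has at least $2^{k/2-1}$ variables.*

We fix such a $J$, with variable set $V$. Constants hidden in $O(\delta)$ depend only on $\rho$ and $q_0$.

**Tests as cut problems.** Identify an assignment with the set $S$ of variables equal to 1. Given settings of the tracks, define the following in either model, always counting multiplicities and dividing by $|\Omega|$:

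- $\alpha_X(S)$ is the mass in $S$ of the unary formula of port $X$;
- $Z_p(S)$ is the mass in $S$ of the unary formula of reading track $p$;
- $D_p(S)$ is the mass of the arcs that leave $S$ and carry an active formula of track $p$.

These definitions refer only to formulas, so $J$ need not have any layers. The functions $\alpha_X$ and $Z_p$ are measures. Both $D_p(S\cup S')$ and $D_p(S\cap S')$ are at most $D_p(S)+D_p(S')$.

For a test, the MAP-LP of every model is tight. Indeed, a feasible belief on an arc $(u,v)$ gives $x\wedge\neg y$ probability at least $\max(0,\mu_u(1)-\mu_v(1))$. Rounding all variables at a common uniform threshold attains this bound and preserves the unary terms.

Consequently, let $\Phi$ be any combination of the $\alpha_X$ and $Z_p$ with coefficients in $[-1,1]$ and of the $D_p$ with coefficients in $[0,1]$. Then

$$\Big|\min_S\Phi^I(S)-\min_S\Phi^J(S)\Big|\le\delta. \tag{5}$$

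**Lemma 10.** *In $J$, we have $|\alpha_X(V)-1|\le\delta$. If a nonempty set $\mathcal R$ of reading tracks at $X$ reads literals $\ell_p$, $p\in\mathcal R$, then every $S\subseteq V$ satisfies*
$$\alpha_X(S)\le\Pr_{\omega\in\Omega}[\ell_p(\omega)=1\text{ for all }p\in\mathcal R]+\sum_{p\in\mathcal R}\big(D_p(S)+Z_p(S)\big)+\delta. \tag{6}$$
*For every setting of the transfer track and every $S\subseteq V$,*
$$\alpha_A(S)\le\alpha_B(S)+D_0(S)+\delta. \tag{7}$$

*Proof.* The first claim is (5) with $\Phi=-\alpha_X$. For the others, it suffices by (5) to prove them in $I$ without $\delta$. There the active arcs of each track form $|\Omega|$ disjoint paths.

If a port state $\omega\in S$ has $\ell_p(\omega)=0$, its path in track $p$ either leaves $S$ or ends at a marked variable in $S$. This gives (6). A transfer path that starts in $S$ either leaves $S$ or ends in $S\cap B$. This gives (7). □

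**Reading bits in an unknown model.** Let $p$ be a reading track at $X$. Call $S\subseteq V$ a *witness* for $(p,\ell)$ if, when $p$ reads $\ell$,

$$D_p(S)+Z_p(S)\le3\delta\qquad\text{and}\qquad\alpha_X(S)\ge\tfrac12-5\delta .$$

Witnesses are almost unique with respect to $\alpha_X$. If $S,S'$ are witnesses for the same pair, then (6) gives $\alpha_X(S\cup S')\le\frac12+7\delta$. Hence

$$\alpha_X(S\triangle S')=2\alpha_X(S\cup S')-\alpha_X(S)-\alpha_X(S')\le24\delta. \tag{8}$$

The next lemma produces witnesses that respect several tracks at once.

**Lemma 11.** *Fix settings for a set $\mathcal T$ of tracks, and let $\mathcal R\subseteq\mathcal T$ be a nonempty set of reading tracks. Put $Y=\sum_{p\in\mathcal T}D_p+\sum_{p\in\mathcal R}Z_p$. Call a port used if a track of $\mathcal R$ starts there. Suppose some set in $I$ has $Y=0$ and $\alpha_X=\frac12$ at each used port. Then some $S\subseteq V$ has $Y(S)\le3\delta$ and $\alpha_X(S)\ge\frac12-5\delta$ at each used port.*

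*Proof.* Apply (5) to $Y-\frac14\sum_X\alpha_X$, summing over used ports. This yields $S\subseteq V$ with
$$Y(S)+\tfrac14\sum_Xg_X\le\delta,\qquad\text{where }g_X=\tfrac12-\alpha_X(S).$$
By (6) for a single track, $g_X\ge-Y(S)-\delta$. There are at most two used ports, so $Y(S)-\frac12(Y(S)+\delta)\le\delta$, and $Y(S)\le3\delta$. Similarly, $\frac14g_X\le\delta-Y(S)+\frac14(Y(S)+\delta)\le\frac54\delta$. □

In each application, the set in $I$ is *generated* by some port states. That is, it consists of everything reachable from them along active arcs of $\mathcal T$.

First let $\mathcal T=\mathcal R$ consist of all reading tracks at $X$, all reading $\ell$. The set generated by the states with $\ell=1$ satisfies the hypothesis. We obtain a set $S^X_\ell\subseteq V$ that is a witness for $(p,\ell)$ for every reading track $p$ at $X$. We fix these sets for the rest of the proof.

**Lemma 12.** *If at most $Q$ literals $\ell_p$ are never simultaneously 1 on $\Omega$, then $\alpha_X(\bigcap_pS^X_{\ell_p})=O(\delta)$. Moreover, $S^X_{\neg\ell}$ differs from $V\setminus S^X_\ell$ on a set of $\alpha_X$-mass $O(\delta)$.*

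*Proof.* Repeat literals until there are $Q$ of them, and let track $p$ at $X$ read $\ell_p$. For each $p$, apply Lemma 11 with $\mathcal T$ consisting of these $Q$ tracks and $\mathcal R=\{p\}$, using the set generated by $\{\ell_p=1\}$. This gives a witness $S_p$ for $(p,\ell_p)$ with $\sum_{p'\in\mathcal T}D_{p'}(S_p)+Z_p(S_p)\le3\delta$.

The intersection $S=\bigcap_pS_p$ therefore satisfies $\sum_p(D_p(S)+Z_p(S))\le3Q\delta$. By (6), $\alpha_X(S)\le(3Q+1)\delta$. By (8), replacing each $S_p$ by $S^X_{\ell_p}$ adds at most $24Q\delta$.

In particular, $S^X_\ell$ and $S^X_{\neg\ell}$ overlap in mass $O(\delta)$. Each has mass at least $\frac12-5\delta$, and the total mass is at most $1+\delta$. This proves the second claim. □

Guided by (3), we give each $v\in V$ two words $y^A(v),y^B(v)\in\mathbb F_2^{\Lambda_1}$:

$$y^X(v)_j=\mathbf 1\big[v\in S^X_{\ell_{j,0,0}}\big]+\mathbf 1\big[v\in S^X_{\ell_{j,1,0}}\big].$$

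**Lemma 13.** $\int\mathrm{dist}(y^X(v),\mathcal C)\,d\alpha_X(v)=O(\delta)$.

*Proof.* Fix a set $\Gamma\subseteq\Lambda_1$ of at most $q_0$ coordinates. The restriction of $y^X(v)$ to $\Gamma$ is determined by a pattern of at most $Q$ membership bits. Suppose a pattern yields a restriction that agrees with no codeword. By (3), no state of $\Omega$ gives these values to the corresponding literals. Negate the literals whose bit is 0 and apply both parts of Lemma 12. The variables with this pattern then have mass $O(\delta)$.

There are at most $2^Q$ patterns, so the variables whose word fails on $\Gamma$ have mass $O(\delta)$. Average over $\Gamma$ and apply Thm. 2. □

**Moving between codewords.** So far, $J$ could be using only a small sample of the code. The transfer track excludes this.

**Lemma 14.** *For each $i\in\Lambda_0$ there is a measure $\gamma_i$ on $V\times V$ of mass at least $1-2\delta$, with marginals dominated by $\alpha_A$ and $\alpha_B$, such that*
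$$\int\mathrm{dist}\big(y^A(u)+\mathrm{Enc}(e_i),\,y^B(v)\big)\,d\gamma_i(u,v)=O(\delta).$$

*Proof.* Set the transfer track to $U_i$. Form a flow network on $V$ from its active arcs, with their masses as capacities. Add a source joined to each $u$ with capacity $\alpha_A(u)$, and a sink joined from each $v$ with capacity $\alpha_B(v)$. By Lemma 10, every cut has capacity

$$\alpha_A(V\setminus S)+D_0(S)+\alpha_B(S)\ge\alpha_A(V)-\delta\ge1-2\delta .$$

Decompose a maximum flow into paths, discarding cycles. Let $\gamma_i(u,v)$ be the flow on paths whose first variable is $u$ and whose last is $v$. This measure has the stated mass and marginals. For every $S\subseteq V$, it also satisfies

$$\gamma_i\{u\in S,\ v\notin S\}\le D_0(S). \tag{9}$$

Fix a literal $\ell$. Let one track at $A$ read $\ell\circ U_i$, which is a literal by (4), and let one track at $B$ read $\ell$. Let $\mathcal R$ consist of these two tracks, and let $\mathcal T$ also contain the transfer track. In $I$, the states of $A$ with $\ell\circ U_i=1$ generate a set that meets $B$ exactly in $\{\ell=1\}$. So Lemma 11 applies. It yields a single set $S$ that is a witness for both reading tracks and has $D_0(S)\le3\delta$. By (8) and (9),

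$$\gamma_i\{u\in S^A_{\ell\circ U_i},\ v\notin S^B_\ell\}\le51\delta .$$

Apply this to $\neg\ell$ as well, and use the second part of Lemma 12. It follows that the events $u\in S^A_{\ell\circ U_i}$ and $v\in S^B_\ell$ agree outside $\gamma_i$-mass $O(\delta)$.

Now take $\ell=\ell_{j,0,0}$ and $\ell=\ell_{j,1,0}$. By (4), $U_i$ preserves the first literal, and it negates the second exactly when $\mathrm{Enc}(e_i)_j=1$. Using Lemma 12 once more, $y^A(u)_j+\mathrm{Enc}(e_i)_j=y^B(v)_j$ outside mass $O(\delta)$. Averaging over $j\in\Lambda_1$ completes the proof. □

*Proof of Thm. 9.* Let $\mathrm{dec}_X(v)\in\mathbb F_2^{\Lambda_0}$ be the message of a codeword nearest to $y^X(v)$. If $\mathrm{dec}_A(u)+e_i\ne\mathrm{dec}_B(v)$, the distance of the code gives

$$\mathrm{dist}(y^A(u),\mathcal C)+\mathrm{dist}\big(y^A(u)+\mathrm{Enc}(e_i),y^B(v)\big)+\mathrm{dist}(y^B(v),\mathcal C)\ge\rho .$$

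By Lemmas 13 and 14 and Markov's inequality, such pairs have $\gamma_i$-mass $O(\delta)$. Let $\nu_X$ be the image of $\alpha_X$ under $\mathrm{dec}_X$. The remaining pairs show that

$$\sum_\xi\min\big(\nu_A(\xi),\nu_B(\xi+e_i)\big)\ge1-O(\delta),$$

where $\xi$ now ranges over $\mathbb F_2^{\Lambda_0}$. Substituting $\xi+e_i$ for $\xi$ gives the same bound with $A$ and $B$ exchanged. Let $\nu$ be $\nu_A+\nu_B$ normalized to mass 1. For a sufficiently small absolute constant $\delta$, every $i$ satisfies

$$\sum_\xi\min\big(\nu(\xi),\nu(\xi+e_i)\big)\ge\frac{2-O(\delta)}{2+2\delta}\ge\frac12 .$$

Let $\Xi$ have law $\nu$. The binary entropy of $p$ is at least $2\min(p,1-p)$, so the left-hand side is at most the conditional entropy of $\Xi_i$ given all other coordinates. By the chain rule, and since conditioning does not increase entropy,

$$\mathsf H(\Xi)\ge\sum_{i\in\Lambda_0}\mathsf H(\Xi_i\mid\Xi_{-i})\ge k/2 .$$

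Each variable contributes at most two points to the support of $\nu$. Hence $2|V|\ge2^{k/2}$. □

*Proof of the lower bounds in Thm. 4.* Take $T=\lfloor c_1/\varepsilon\rfloor$ for a small constant $c_1>0$, and recall that $k\ge\rho^2\Delta^T$.

For (a), let $\Delta=2$. Then $I$ has bounded degree, $O(1/\varepsilon)$ formulas and $O(T)|\Omega|$ factors. On tests, an $\varepsilon$-equivalent model errs by at most $O(\varepsilon T)|\Omega|\le\delta|\Omega|$. By Thm. 9, it has at least $2^{\rho^22^T/2-1}$ variables, which is at least $2^{2^{c/\varepsilon}}$ for small $c$ and $\varepsilon$.

For (b), let $\Delta=\lceil\sqrt m\rceil$. Then $I$ uses $O(\sqrt m/\varepsilon)$ formulas, which is at most $m$ when $m\ge C/\varepsilon^2$. Tests have total absolute weight $O(T)|\Omega|$, so a strongly $\varepsilon$-equivalent model again satisfies the hypothesis of Thm. 9. It has at least $2^{\rho^2m^{T/2}/2-1}\ge2^{m^{c/\varepsilon}}$ variables.

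In both cases we pad the template with unused formulas. For $q>2$, we let all nonzero labels act as the label 1, which changes no MAP-LP value. □

The MAP-LP is tight on tests. The lower bounds therefore also hold if values are computed by exact MAP inference or by any relaxation between it and the MAP-LP. Finally, Prop. 8 handles the model used in (a) with $2^{O(1/\varepsilon)}$ nodes. This is the exponential separation between modified MP and reparametrization.

## 5 CONCLUSIONS

Once an error is allowed, lifting by reparametrization no longer depends on symmetry. Every pairwise MRF with tied weights has an ordinary reduced model, valid for all weights, whose size is independent of the domain and the evidence. With at least a constant multiple of $1/\varepsilon$ formulas, this size must be doubly exponential in $1/\varepsilon$ in the worst case, however the reduced model is built from the formulas. The factor-two overhead of exact lifting has no approximate analogue, since modified MP can estimate the values from an exponentially smaller structure.

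Our lower bounds need the number of formulas to grow with $1/\varepsilon$, and they concern reduced weights that are fixed nonnegative multiples of the original ones. The optimal size for a fixed template as $\varepsilon\to0$ remains open, as does the exact dependence on $m$ in Thm. 4(a).
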